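# APPROXIMATE FILTERS FOR REFLECTING DIFFUSIONS IN BROWNIAN ENVIRONMENTS: THE COST OF SMOOTHING AND ITS REMOVAL

Claude

*Autonomous unpublished manuscript*

**Abstract:** A reflecting diffusion on the unit cube, with identity diffusion matrix, moves in a Brownian sheet or a similar environment and is observed at discrete times in Gaussian noise. We replace its invariant density by a weighted Fourier sum of degree $l$ with accurately estimated coefficients, and determine the long-run mean square Wasserstein error of the resulting filter. For smooth weights there is a dichotomy in every dimension. If the weights are bounded by one in absolute value, the error has exact order $l^{-2}$. If they amplify some frequencies so that an explicit integral vanishes, the error is $l^{-3+o(1)}$. No trigonometric polynomials of degree $l$ that stay bounded above and away from zero give a better exponent. For a one-dimensional periodic environment of this kind, the Cesàro means proposed by Kouritzin, Sun and Xiong give an error of exact order $(\ln l/l)^2$.

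**Keywords and phrases:** Nonlinear filtering, reflecting diffusion, Brownian sheet, summation method, pathwise average distance, lower bound.

**AMS subject classification:** Primary, 60G35; Secondary, 60K37, 62M20.

## 1 Introduction

We consider the problem, formulated by Kouritzin, Sun and Xiong (2004), of tracking a dinghy that is disturbed by an unknown swell on the lake $D=(0,1)^d$. With the identity as diffusion matrix, its position formally solves

$$dX_t=-\tfrac12\nabla W(X_t)dt+dB_t+U(X_t)d\xi_t. \tag{1.1}$$

Here $B$ is a Brownian motion, $U$ is the inward normal and $\xi$ is the boundary local time. The environment $W$ is a fixed path of a random field such as the Brownian sheet. At the times $t_j=j\varepsilon$ one observes

$$Y_j=h(X_{t_j})+V_j, \tag{1.2}$$

where $h\in C^1(\overline D;\mathbb R^d)$ is one-to-one and the $V_j$ are independent nondegenerate $N(0,\sigma_2)$ vectors, independent of $X$.

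Kouritzin, Sun and Xiong estimate Fourier coefficients of the stationary law, form their Cesàro mean of degree $l$, and run the filter of the resulting smooth environment. Their limit theorem says that its pathwise average squared distance from the optimal filter tends to zero. It gives no rate. Robustness theory bounds such distances by the error in the transition kernel [cf. Le Gland and Oudjane (2004); see González, Akyildiz, Crisan and Míguez (2026) for recent work on misspecified filters]. A Brownian environment is approximated to within about $l^{-1/2}$, so the direct perturbation bound on the squared distance is $l^{-1+o(1)}$.

In this work, we find how far the scheme can be improved. Suppose that $W$ is of Brownian type (Definition 1), that the coefficients are estimated accurately, and that the coefficient of frequency $k$ is multiplied by $m(k/l)$ for a smooth weight $m$. The error is then governed by the numbers

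$$\gamma(e)=\int_0^\infty\frac{1-m(se)^2}{s^2}\,ds,\qquad e\in S^{d-1}. \tag{1.3}$$

If $|m|\le1$, then $\gamma>0$. The approximate signal diffuses too fast, and the squared Wasserstein distance has exact order $l^{-2}$. If $\gamma\equiv0$, the squared distance is $l^{-3+o(1)}$. This exponent is optimal among trigonometric polynomials of degree $l$ that stay bounded above and away from zero, even if they are chosen with full knowledge of $W$. One and the same weight attains it for all environments of Brownian type. Such a weight must exceed one in absolute value somewhere, and in density estimation it would be discarded as inadmissible [cf. Cline (1988)].

That a rough potential slows a diffusion is classical [Lifson and Jackson (1962), Zwanzig (1988)]. The closest quantitative results that we know concern elliptic equations with lognormal coefficients. Charrier (2012) obtained weak truncation error bounds of twice the strong order, and Hall et al. (2016) studied the contribution of unresolved frequencies to finite element errors. Correction constants given by integrals of Fourier multipliers appear in Hairer and Maas (2012), for the stochastic Burgers equation. The idea of inflating an estimate to restore lost variance occurs in the constrained Bayes method of Louis (1984). Our analysis uses the commutator identity of Constantin, E and Titi (1994) and a first order expansion in the spirit of Gubinelli, Imkeller and Perkowski (2015). What is new here, to our knowledge, is the pathwise expansion of the semigroup in every dimension, the cancellation of its leading term by the choice of weights, and the matching bounds for filters.

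Section 2 introduces the estimates and expands their semigroups. Section 3 gives the error rates of the filters and the lower bound. Section 4 treats Gaussian examples and the Cesàro means. A comparison lemma for filters is proved in the Appendix.

## 2 Weighted functional estimations

For $\Theta\in C(\overline D)$, let $A_\Theta\ge0$ be the self-adjoint operator on $L^2(D;e^{-\Theta}dx)$ associated with the Dirichlet form

$$\frac12\int_D\nabla u\cdot\nabla v\,e^{-\Theta}dx,\qquad u,v\in H^1(D).$$

Write $p^\Theta_t=e^{-tA_\Theta}$ and $p^\Theta=p^\Theta_\varepsilon$, and omit $\Theta$ when $\Theta=W$. We normalize $W$ so that $\rho=e^{-W}$ is a probability density. The signal $X$ is the stationary diffusion with semigroup $p_t$.

Functions on $D$ are extended by even reflection to the torus $\mathbb T=\mathbb R^d/2\mathbb Z^d$, which removes the boundary. Throughout, $\alpha\in(1/3,1/2)$ is rational and $\|\cdot\|_\alpha$ is the Hölder norm. Constants may depend on the model, $W$, $\alpha$ and $m$, but not on $l$. We use two standard facts.

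**(F1)** If $\|\Theta\|_\infty\le K$, then $p^\Theta_t$ has a continuous density bounded by $C(1+t^{-d/2})$, and the density of $p^\Theta$ is at least $1/C$. Here $C=C(K,d,\varepsilon)$ [cf. Saloff-Coste (1992)].

**(F2)** If $\|\Theta\|_\alpha\le K$, then $(A_\Theta+1)^{-1}$ maps $L^\infty$ into $C^{1,\alpha}(\mathbb T)$ with norm at most $C(K,d,\alpha)$ [cf. Gilbarg and Trudinger (2001), Section 8.11].

Put $\delta_zf(x)=f(x+z)-f(x)$.

**Definition 1.** We say that $W$ is of *Brownian type* if there is a measurable family $(\nu_x)_{x\in D}$ of uniformly bounded positive measures on $S^{d-1}$, not almost all zero, with the following property. Let $\beta(x,z)=\int|z\cdot e|\,\nu_x(de)$. For every $\alpha$ as above, $W\in C^\alpha$ and

$$\Big|\int_{D\cap(D-z)}\big\{(\delta_zW(x))^2-\beta(x,z)\big\}F(x)dx\Big|\le C|z|^{3\alpha}\|F\|_\alpha,\quad\forall |z|\le1,\ \forall F\in C^\alpha. \tag{2.1}$$

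Section 4 shows that almost every path of the Brownian sheet has this property. After reflecting the $\nu_x$, (2.1) also holds for integrals over $\mathbb T$ and all $z\in\mathbb R^d$. Indeed, the points within $|z|$ of a face contribute $O(|z|^{1+2\alpha})$, and for $|z|>1$ the left side is $O(|z|)$.

A *weight* is a real function $m\in C^\infty(\mathbb R^d)$ that is supported in $[-1,1]^d$, is even in each variable and satisfies $m(0)=1$. Let $c_k=\int_D\rho(x)\prod_i\cos(\pi k_ix_i)dx$ for $k\in\mathbb Z^d$. Let $\hat c_k$ be any real numbers, possibly depending on $l$, such that

$$\sum_{|k|_\infty\le l}|\hat c_k-c_k|\le l^{-3/2}. \tag{2.2}$$

Remark 3 explains how to obtain them from the observations. The estimates of $\rho$ and $W$ are

$$\Lambda_l(x)=\sum_{k\in\mathbb Z^d}m(k/l)\,\hat c_k\prod_i\cos(\pi k_ix_i),\qquad\Theta_l=-\ln\Lambda_l. \tag{2.3}$$

With $\gamma$ as in (1.3), define the matrix field

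$$M(x)=\int_{S^{d-1}}\gamma(e)\,ee^T\,\nu_x(de). \tag{2.4}$$

For any bounded symmetric matrix field $M$, define an operator $L_M$ by

$$\int_Dg\,L_M\phi\,dx=-\frac12\int_0^\varepsilon\!\!\int_D(\nabla p_t\phi)^TM\,\nabla p_{\varepsilon-t}(g/\rho)\,\rho\,dx\,dt. \tag{2.5}$$

It is bounded on $L^2$, since $\|\nabla p_tf\|_2\le Ct^{-1/2}\|f\|_2$. It is the derivative of $p$ when the diffusion matrix moves from $I_d$ in the direction $M$. Finally, let $\|\cdot\|_*$ be the operator norm from the Lipschitz functions, normed by $\|\phi\|_\infty+\mathrm{Lip}(\phi)$, into $L^1(D)$.

**Theorem 1.** *Let $W$ be of Brownian type, let $m$ be a weight, and assume (2.2). Then, for all large $l$, we have $\Lambda_l>0$, $\|\Theta_l-W\|_\infty\le Cl^{-\alpha}$ and*

$$\Big\|p^{\Theta_l}-p-\frac1{\pi^2l}L_M\Big\|_*\le Cl^{-3\alpha}. \tag{2.6}$$

*Moreover, for any bounded symmetric $M$, we have $L_M=0$ only if $M=0$ almost everywhere.*

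**Proof.** *Step 1: Resolvents.* Let $\Gamma=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,\infty))=1\}$, oriented so that

$$p^\Theta=\frac1{2\pi i}\int_\Gamma e^{-\varepsilon\zeta}(A_\Theta-\zeta)^{-1}d\zeta. \tag{2.7}$$

In estimates involving $\zeta\in\Gamma$, constants may grow polynomially in $|\zeta|$. Such growth is harmless in (2.7).

Let $G=(A_\Theta+1)^{-1}$. By (F1), the operator $G^d=\frac1{(d-1)!}\int_0^\infty t^{d-1}e^{-t}p^\Theta_tdt$ maps $L^2$ into $L^\infty$. We iterate the identity $(A_\Theta-\zeta)^{-1}=G+(\zeta+1)G(A_\Theta-\zeta)^{-1}$ a total of $d+1$ times and apply (F2). For $\Theta$ in a bounded subset of $C^\alpha$, this gives

$$\|(A_\Theta-\zeta)^{-1}f\|_{C^{1,\alpha}}\le C\|f\|_\infty. \tag{2.8}$$

In particular, $p$ maps $L^\infty$ boundedly into $C^1$.

Now let $\Theta,\tilde\Theta$ lie in a bounded subset of $C(\overline D)$. Put $u=(A_\Theta-\zeta)^{-1}\phi$ and $\tilde u=(A_{\tilde\Theta}-\zeta)^{-1}\phi$. Subtracting the two weak equations, we get for $w\in H^1$

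$$\int e^{-\tilde\Theta}\big\{\tfrac12\nabla(\tilde u-u)\cdot\nabla w-\zeta(\tilde u-u)w\big\}=\int(e^{-\tilde\Theta}-e^{-\Theta})\,J(u,w),$$

where $J(u,w)=-\frac12\nabla u\cdot\nabla w+(\zeta u+\phi)w$. By the spectral theorem, the resolvents map the dual of $H^1$ boundedly into $H^1$. Hence

$$\|\tilde u-u\|_{H^1}\le C\|\tilde\Theta-\Theta\|_\infty\|\phi\|_2. \tag{2.9}$$

The choice $w=\tilde v:=(A_{\tilde\Theta}-\zeta)^{-1}(e^{\tilde\Theta}g)$ gives

$$\int g(\tilde u-u)=\int(e^{-\tilde\Theta}-e^{-\Theta})\,J(u,\tilde v). \tag{2.10}$$

*Step 2: Products at one scale.* For a symbol $\eta\in C_c^\infty(\mathbb R^d)$, let

$$T_t[\eta]f(x)=\int\check\eta(y)f(x-ty)dy$$

be the operator that multiplies $e^{i\xi\cdot x}$ by $\eta(t\xi)$. In this step $t\le1$, and symbols are real, satisfy $\eta(-\xi)=\eta(\xi)$, are supported in a fixed annulus and range over a bounded subset of $C^\infty$. The kernels $\check\eta$ then have mean zero and decay rapidly. For $T=T_t[\eta]$ and $f_1,f_2$ bounded in $C^\alpha$, we have, uniformly on $\mathbb T$,

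$$\begin{aligned}&Tf_1=O(t^\alpha),\qquad T(f_1f_2)=f_1Tf_2+f_2Tf_1+O(t^{2\alpha}),\\&T\rho=-\rho\,TW+O(t^{2\alpha}).\end{aligned} \tag{2.11}$$

The remainder in the product rule is $\int\check\eta(y)\,\delta_{-ty}f_1\,\delta_{-ty}f_2\,dy$, and the last relation is Taylor's formula.

We claim that, for two such symbols $\eta,\psi$,

$$\int_{\mathbb T}F\;T_t[\eta]W\;T_t[\psi]W\,dx=\frac t\pi\int_{\mathbb T}F(x)\int\!\!\int_0^\infty\frac{\eta(se)\psi(se)}{s^2}ds\,\nu_x(de)\,dx+O(t^{3\alpha}\|F\|_\alpha). \tag{2.12}$$

Since the kernels have mean zero, the left side equals

$$-\frac12\iint\check\eta(y)\check\psi(y')\int_{\mathbb T}\big(\delta_{t(y-y')}W(x)\big)^2F(x+ty)\,dx\,dy\,dy'.$$

By (2.1), we may replace the square by $t\beta(x,y-y')$ at a cost $O(t^{3\alpha}\|F\|_\alpha)$. We may then replace $F(x+ty)$ by $F(x)$ at a cost $O(t^{1+\alpha}\|F\|_\alpha)$, and $1+\alpha>3\alpha$. The formula $|b|=\frac2\pi\int_0^\infty(1-\cos sb)s^{-2}ds$, applied to $b=(y-y')\cdot e$, now gives (2.12).

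*Step 3: The response to one scale.* Let $\rho_r=T_r[m]\rho$ and $\rho_0=\rho$. Then $\|\rho_r\|_\alpha\le C$ and $\|\rho_r-\rho\|_\infty\le Cr^\alpha$, so $\rho_r$ is bounded away from zero for small $r$. Let $A_r$ be the operator of the environment $-\ln\rho_r$. Fix $\phi$ of Lipschitz norm at most one and $g$ with $\|g\|_\infty\le1$, and put

$$u=u_r=(A_r-\zeta)^{-1}\phi,\qquad v=v_r=(A_r-\zeta)^{-1}(g/\rho_r).$$

By (2.8), $\nabla u$ and $\nabla v$ are bounded in $C^\alpha$. By their equations, $\operatorname{div}(\rho_r\nabla u)$ and $\operatorname{div}(\rho_r\nabla v)$ are bounded. We show that, for $\eta$ as in Step 2 and $t\ge r$,

$$\int_{\mathbb T}T_t[\eta]\rho\;J(u,v)=\frac t\pi\int_{\mathbb T}\rho\int(e\cdot\nabla u)(e\cdot\nabla v)\int_0^\infty\frac{\eta(se)\,m(rse/t)}{s^2}ds\,\nu_x(de)\,dx+O(t^{3\alpha}). \tag{2.13}$$

For $t>1$ both integrals are $O(t)$, so assume $t\le1$. Choose a radial symbol $\chi$, supported in an annulus, that equals one on the annulus of Step 2. Put

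$$T=T_t[\chi],\qquad S=T_t\big[\chi(\xi)\xi\xi^T/|\xi|^2\big].$$

Then $S\nabla u=T\nabla u$. For any vector field $V$, the function $SV$ is $t$ times the convolution of $\operatorname{div}V$ with a kernel of bounded $L^1$ norm. Thus $S(\rho_r\nabla u)=O(t)$. Expanding this product by (2.11), we obtain

$$T\nabla u=-\rho_r^{-1}(S\rho_r)\nabla u+O(t^{2\alpha}).$$

Now $S\rho_r=T_t[\Psi]\rho$, where $\Psi(\xi)=\chi(\xi)m(r\xi/t)\xi\xi^T/|\xi|^2$. Since $r\le t$, the entries of $\Psi$ form a bounded family of symbols. Using (2.11) again, together with $\rho_r=\rho+O(t^\alpha)$, we find

$$T\nabla u=(T_t[\Psi]W)\nabla u+O(t^{2\alpha}).$$

The same holds for $v$. The function $(\zeta u+\phi)v$ is Lipschitz, so its image under $T$ is $O(t)$. The product rule therefore gives

$$TJ(u,v)=-\nabla u^T(T_t[\Psi]W)\nabla v+O(t^{2\alpha}).$$

Because $\chi\eta=\eta$, we may replace $J$ by $TJ$ on the left of (2.13). That side thus equals

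$$\int_{\mathbb T}\rho\;T_t[\eta]W\;\nabla u^T(T_t[\Psi]W)\nabla v\,dx+O(t^{3\alpha}).$$

Applying (2.12) with $F=\rho\,\partial_iu\,\partial_jv$ proves (2.13).

*Step 4: Integration over scales.* For $r>0$, $\rho_r$ is a trigonometric polynomial depending smoothly on $r$, and $r\partial_r\rho_r=T_r[\xi\cdot\nabla m]\rho$. By (2.9) and (2.10),

$$\frac d{dr}\int g\,u_r=\int\partial_r\rho_r\;J(u_r,v_r).$$

The symbol $\xi\cdot\nabla m$ vanishes to second order at the origin. A radial dyadic partition of unity therefore gives

$$\xi\cdot\nabla m(\xi)=\sum_{j\ge0}4^{-j}\eta_j(2^j\xi),$$

where $(\eta_j)$ is a bounded family as in Step 2. We apply (2.13) to $\eta_j$ with $t=2^jr$, multiply by $4^{-j}$ and sum. The errors add up to $O(r^{3\alpha})$, because $3\alpha<2$. In the main terms we replace $s$ by $2^js$ and use

$$\int_0^\infty\frac{s\,\partial_sm(se)\;m(se)}{s^2}ds=\frac12\int_0^\infty\frac{m(se)^2-1}{s^2}ds=-\frac{\gamma(e)}2.$$

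By reflection symmetry, we may return from $\mathbb T$ to $D$. The result is

$$\frac d{dr}\int_Dg\,u_r=-\frac1{2\pi}\int_D\rho\,\nabla u_r^TM\nabla v_r+O(r^{3\alpha-1}).$$

By (2.9), $u_r-u_0$ and $v_r-v_0$ are $O(r^\alpha)$ in $H^1$. Integrating from $0$, we get

$$\int_Dg(u_r-u_0)=-\frac r{2\pi}\int_D\rho\,\nabla u_0^TM\nabla v_0+O(r^{3\alpha}). \tag{2.14}$$

The contour integral (2.7) turns $-\frac12\int\rho\nabla u_0^TM\nabla v_0$ into $\int gL_M\phi$. Indeed, both resulting forms are bounded on $L^2\times L^2$. If $\phi$ and $g/\rho$ are eigenfunctions of $A$ with eigenvalues $\lambda,\lambda'$, both equal

$$-\frac12\int_0^\varepsilon e^{-t\lambda-(\varepsilon-t)\lambda'}dt\int_D\rho\,\nabla\phi^TM\nabla(g/\rho)\,dx. \tag{2.15}$$

Take $r=1/(\pi l)$. By (2.2), $\|\Lambda_l-\rho_r\|_\infty\le Cl^{-3/2}$. The first assertions of the theorem follow, and (2.6) follows from (2.9) and (2.14).

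Finally, suppose that $L_M=0$. The eigenfunctions span a dense subspace of $H^1$, so (2.15) gives $\int\rho\nabla w^TM\nabla\bar w=0$ for all complex $w\in H^1$. Take $w=fe^{is\xi\cdot x}$ with $f$ smooth and let $s\to\infty$. Then $\int\rho|f|^2\xi^TM\xi=0$ for all $f$ and $\xi$, and hence $M=0$. ∎

**Remark 1.** To first order, the approximate signal moves as the true one would with diffusion matrix $I_d+M/(\pi^2l)$. If $|m|\le1$, then $\gamma\ge d^{-1/2}$, so $M\ne0$.

Call $m$ *balanced* if $\gamma\equiv0$. Balanced weights exist. Take a radial weight $m_0$ with $0\le m_0\le1$ and a nonzero smooth radial $m_1$ supported in $\{1/2\le|\xi|\le1\}$. For $m=m_0+bm_1$, the number $\gamma$ does not depend on $e$. It is a quadratic polynomial in $b$, positive at $b=0$ and with negative leading coefficient, so it has a real root.

## 3 Approximate filters and their errors over long time intervals

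Let $\varsigma_y=\exp\{h^T\sigma_2^{-1}y-\frac12h^T\sigma_2^{-1}h\}$. The filter of the environment $\Theta$, driven by the true observations, obeys

$$\langle\Pi^\Theta_j,\phi\rangle=\frac{\langle\Pi^\Theta_{j-1},p^\Theta(\phi\,\varsigma_{Y_j})\rangle}{\langle\Pi^\Theta_{j-1},p^\Theta\varsigma_{Y_j}\rangle}. \tag{3.1}$$

We need one more known fact [cf. Le Gland and Oudjane (2004), Section 3].

**(F3)** Suppose that the transition density lies between two positive constants. Then there are $C$ and $q<1$, depending only on these constants, such that $k$ steps of (3.1) define a map of probability measures with Lipschitz constant at most $Cq^k$ in total variation, whatever the observations.

Extend $(X_{t_j},Y_j)$ to a stationary sequence indexed by $\mathbb Z$. It is ergodic by (F1). By (F3), the recursion started in the remote past converges to a stationary solution, which we denote by $\Pi^\Theta_j$ from now on. Any other solution approaches it exponentially fast. The optimal filter $\Pi_j=\Pi^W_j$ is the conditional law of $X_{t_j}$ given $(Y_i)_{i\le j}$.

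Let $\mathbf d(Q,Q')=\sup\{\langle Q-Q',\phi\rangle:\mathrm{Lip}(\phi)\le1\}$ be the Wasserstein distance. By the ergodic theorem, almost surely,

$$\begin{aligned}\lim_{N\to\infty}\frac1N\sum_{j=1}^N\langle\Pi_j^\Theta-\Pi_j,\phi\rangle^2&=E\langle\Pi_0^\Theta-\Pi_0,\phi\rangle^2=:R(\Theta,\phi),\\ \lim_{N\to\infty}\frac1N\sum_{j=1}^N\mathbf d(\Pi_j^\Theta,\Pi_j)^2&=E\,\mathbf d(\Pi_0^\Theta,\Pi_0)^2=:R(\Theta).\end{aligned}$$

The first average is the one in Theorem 2 of Kouritzin, Sun and Xiong (2004), except that we let $N\to\infty$ before refining the estimate. Clearly $R(\Theta,\phi)\le\mathrm{Lip}(\phi)^2R(\Theta)$. Both limits remain valid when $\Theta$ is computed from $Y_1,\dots,Y_n$, with $R$ evaluated at the realized $\Theta$. This is because, by (F1), the conditional law of $(Y_j)_{j>n}$ is absolutely continuous with respect to its unconditional law.

The next lemma passes from semigroups to filters. Its proof is in the Appendix.

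**Lemma 1.** *Let $W\in C^\alpha$ and $\|\Theta\|_\infty\le K$.*

*(a) We have $R(\Theta)\le C\|p^\Theta-p\|_*^2$.*

*(b) Let $L\neq0$ be a bounded operator on $L^2$. There are $c>0$ and monomials $\phi_1,\dots,\phi_k$ such that, whenever $0<\kappa\le c$ and $\|p^\Theta-p-\kappa L\|_*\le c\kappa$,*

$$\sum_{i=1}^kR(\Theta,\phi_i)\ge c\kappa^2.$$

*The constants and monomials depend on $\Theta$ only through $K$.*

**Theorem 2.** *Let $W$ be of Brownian type, let $m$ be a weight, and define $\Theta_l$ and $M$ by (2.2)–(2.4). The following hold for all large $l$.*

*(i) If $M$ is not almost everywhere zero, in particular if $|m|\le1$, then*

$$cl^{-2}\le R(\Theta_l)\le Cl^{-2}.$$

*Moreover, $\sum_iR(\Theta_l,\phi_i)\ge cl^{-2}$ for a fixed finite family of monomials.*

*(ii) If $M=0$ almost everywhere, in particular if $m$ is balanced, then for every $\delta>0$,*

$$R(\Theta_l)\le C_\delta\,l^{-3+\delta}.$$

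**Proof.** Since $3\alpha>1$, the right side of (2.6) is $o(1/l)$. In case (i), $L_M\ne0$ by Theorem 1, and both parts of Lemma 1 apply with $\kappa=1/(\pi^2l)$. In case (ii), Lemma 1(a) gives $R(\Theta_l)\le Cl^{-6\alpha}$, and $\alpha$ may be taken arbitrarily close to $1/2$. ∎

No other choice of the coefficients improves the exponent in (ii).

**Theorem 3.** *Let $W$ be of Brownian type and let $K,\delta>0$. For all large $l$,*

$$R(\Theta)\ge l^{-3-\delta}$$

*whenever $\|\Theta\|_\infty\le K$ and $e^{-\Theta}$ is a cosine polynomial as in (2.3), or a 1-periodic trigonometric polynomial, of degree at most $l$ in each variable.*

**Proof.** Let $\eta\ne0$ be a real radial symbol supported in $\{1<|\xi|<2\}$. Put $t=1/(2\pi\sqrt d\,l)$ and $T=T_t[\eta]$. By (2.12) with $F=1$, we have $\|TW\|_2^2\ge ct$. Since $\|TW\|_\infty\le Ct^\alpha$, it follows that $\|TW\|_1\ge ct^{1-\alpha}$. As $2\alpha>1-\alpha$, (2.11) gives

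$$\|T\rho\|_1\ge ct^{1-\alpha}.$$

On $D$, the function $\tilde\rho=e^{-\Theta}$ agrees with a function on $\mathbb R^d$ that is bounded by $e^K$ and annihilated by $T$. Hence $|T\tilde\rho(x)|\le C(1+\operatorname{dist}(x,\partial D)/t)^{-2}$ on $D$, and $\|T\tilde\rho\|_1\le Ct$.

Write the densities of $\Pi_j$ and $\Pi_j^\Theta$ as $\rho f_j$ and $\tilde\rho\tilde f_j$. By symmetry of $p^\Theta$, the function $\tilde f_0$ is proportional to $\varsigma_{Y_0}\,p^\Theta\tilde f_{-1}$, and likewise for $f_0$. Consider the event $\{|Y_{-1}|\le1,|Y_0|\le1\}$, which has positive probability. On it, (F1) shows that $f_j$ and $\tilde f_j$ lie between two positive constants for $j=-1,0$. The spectral theorem then shows that $f_0$ and $\tilde f_0$ are bounded in $H^1$. Consequently,

$$\|T(\rho f_0)-f_0T\rho\|_1\le\|\rho\|_\infty\int|\check\eta(y)|\,\|\delta_{-ty}f_0\|_1dy\le Ct,$$

and the same bound holds for $\tilde\rho\tilde f_0$. On this event, therefore,

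$$\|T(\rho f_0-\tilde\rho\tilde f_0)\|_1\ge ct^{1-\alpha}-Ct.$$

The symmetric operator $T$ maps $L^\infty$ into the Lipschitz functions with norm at most $C/t$. By duality, the left side is at most $Ct^{-1}\mathbf d(\Pi_0,\Pi_0^\Theta)$. Thus $R(\Theta)\ge ct^{4-2\alpha}$ for large $l$, and it remains to choose $\alpha$ with $1-2\alpha<\delta$. ∎

**Remark 2.** The two cases of Theorem 2 cannot be told apart by the order of accuracy of the estimate. For every weight, $\|\Lambda_l-\rho\|_2$ has exact order $l^{-1/2}$. The upper bound follows from $\|\delta_z\rho\|_2^2\le C|z|$, a consequence of (2.1). The lower bound follows from $T\Lambda_l=0$ and $\|T\rho\|_2^2\ge ct$, with $T$ as in the last proof.

## 4 Examples

**Proposition 1.** *Almost every path of each of the following fields is of Brownian type:*

- *the Brownian sheet, with $\beta(x,z)=\sum_i|z_i|\prod_{j\ne i}x_j$;*
- *Lévy's Brownian field, with $\beta(x,z)=|z|$;*
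- *the Brownian bridge on $[0,1]$, with $\beta(x,z)=|z|$.*

**Proof.** In this proof, $E$ is expectation over $W$. The paths belong to $C^\alpha$, each $\beta$ has the required form, and $E(\delta_zW(x))^2=\beta(x,z)+O(|z|^2)$. Moreover,

$$|E\,\delta_zW(x)\,\delta_zW(y)|\le C|z|\sum_{i=1}^d\Big(1\wedge\frac{|z|}{|x_i-y_i|}\Big). \tag{4.1}$$

For the sheet, $\delta_zW(x)$ is the white noise integral of a function bounded by one and supported in $\bigcup_i\{w:|w_i-x_i|\le|z|\}$. Intersecting two such sets gives (4.1). For the bridge, one adds a term $O(z^2)$. For Lévy's field, the covariance is $\frac12(|x-y+z|+|x-y-z|-2|x-y|)$, which also satisfies (4.1).

Let $H_z=(\delta_zW)^2-E(\delta_zW)^2$ on $D\cap(D-z)$, and $H_z=0$ elsewhere. For a dyadic cube $I$ of side $2^{-j}$, Wick's formula and (4.1) give

$$E\Big(\int_IH_z\Big)^2\le C|I|^22^j|z|^3.$$

Choose $j_0$ with $2^{-j_0}\le|z|<2^{1-j_0}$. Telescoping the averages of $F$ over dyadic cubes, we obtain

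$$Z_z:=\sup_{\|F\|_\alpha\le1}\Big|\int H_zF\Big|\le C\sum_{j\le j_0}2^{-j\alpha}\sum_{I\text{ of side }2^{-j}}\Big|\int_IH_z\Big|+C2^{-j_0\alpha}\|H_z\|_1.$$

All moments are comparable on the second Wiener chaos. Hence $(EZ_z^s)^{1/s}\le C_s|z|^{1+\alpha}$ for every $s\geq 2$, and $P(Z_z>|z|^{3\alpha})$ decays faster than any power of $|z|$.

Take a $2^{-6k}$-net, of cardinality at most $C2^{6kd}$, in each shell $\{2^{-k-1}\le|z|\le2^{-k}\}$. By the Borel–Cantelli lemma, (2.1) holds almost surely on the union of these nets. Moving $z$ by $2^{-6k}$ changes the left side of (2.1) by at most $C2^{-6k\alpha}\|F\|_\alpha$. So (2.1) holds for all $|z|\le1$. ∎

For the Brownian sheet, $M(x)$ is diagonal with entries $\gamma(e_i)\prod_{j\ne i}x_j$, where $e_i$ are the coordinate vectors. The fast rate therefore occurs exactly when $\gamma(e_1)=\dots=\gamma(e_d)=0$.

Kouritzin, Sun and Xiong (2004) use a Brownian bridge in their simulations. Their Cesàro weights have a corner at the origin, so (1.3) diverges logarithmically. The divergence appears in the error.

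**Theorem 4.** *Let $d=1$ and let $W$ be of Brownian type with $W(0)=W(1)$. Put $C_k=\int_0^1e^{-2\pi ikx}\rho\,dx$. Suppose that $\hat C_{-k}$ is the conjugate of $\hat C_k$ and that $\sum_{|k|\le l}|\hat C_k-C_k|\le1/l$. Define*

$$e^{-\Theta_l(x)}=\sum_{|k|\le l}\Big(1-\frac{|k|}{l+1}\Big)\hat C_ke^{2\pi ikx}.$$

*Then $c(\ln l/l)^2\le R(\Theta_l)\le C(\ln l/l)^2$ for all large $l$.*

**Proof.** In this proof, convolutions and increments are taken with period one. The estimate (2.1) persists, for the same reason as on $\mathbb T$. The Fejér kernel $K_l$ satisfies $0\le K_l(z)\le C\min\{l,1/(lz^2)\}$ on $[-\frac12,\frac12]$, and

$$\kappa_l:=\int K_l|z|\,dz\sim\frac{\ln l}{\pi^2l},\qquad\int K_l|z|^{3\alpha}dz\le\frac Cl.$$

Let $\tilde\rho=K_l*\rho$. It is bounded in $C^\alpha$ and bounded away from zero. Also $\|\tilde\rho-\rho\|_\infty\le Cl^{-\alpha}$ and $\|\tilde\rho-\rho\|_2\le C\int K_l|z|^{1/2}dz\le Cl^{-1/2}$. Since $K_l$ is even,

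$$\int(\rho-\tilde\rho)F\,dx=\frac12\int K_l(z)\int\delta_z\rho\;\delta_zF\,dx\,dz. \tag{4.2}$$

We apply (2.10) to the densities $\rho$ and $\tilde\rho$, with $\phi$ and $g$ as in Step 3. For $F=(\zeta u+\phi)\tilde v$ we have $\|\delta_zF\|_1\le C|z|$, so this term contributes $O(1/l)$ by (4.2).

Put $H=(\rho u')(\tilde\rho\tilde v')$. By the equations for $u$ and $\tilde v$, the function $H$ is Lipschitz and vanishes at $0$ and $1$. The remaining term of (2.10) is

$$\frac12\int\frac{\rho-\tilde\rho}{\rho\tilde\rho}H=\frac12\int(\rho-\tilde\rho)\frac H{\rho^2}+O(\|\tilde\rho-\rho\|_2^2).$$

For $F=H/\rho^2$, Taylor's formula gives $\delta_z\rho\,\delta_zF=-2(H/\rho)(\delta_zW)^2+O(|z|^{3\alpha})$. Let $M(x)=\beta(x,1)$ and $v=(A-\zeta)^{-1}(g/\rho)$. By (4.2), (2.1) and then (2.9),

$$\int g(\tilde u-u)=-\frac{\kappa_l}2\int M\frac H\rho+O(1/l)=-\frac{\kappa_l}2\int\rho\,Mu'v'+O(1/l).$$

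We integrate over $\Gamma$ and use (2.9) for the errors in the coefficients. This gives $\|p^{\Theta_l}-p-\kappa_lL_M\|_*\le C/l$. Since $M\ne0$, we have $L_M\ne0$, and Lemma 1 completes the proof. ∎

**Remark 3.** Suppose that $h$ is the identity. Then

$$e^{\xi^T\sigma_2\xi/2}\,\frac1n\sum_{j=1}^ne^{-i\xi\cdot Y_j}$$

is an unbiased estimator of $\int_De^{-i\xi\cdot x}\rho\,dx$. By the geometric mixing that follows from (F1), its variance is at most $Ce^{\xi^T\sigma_2\xi}/n$. With $\xi=2\pi k$ it makes $\Theta_l$ in Theorem 4 the estimate of Kouritzin, Sun and Xiong (2004). Averaging it over the sign changes of $\xi=\pi k$ gives $\hat c_k$.

For $l=\lfloor b\sqrt{\ln n}\rfloor$ with $b$ small, the accuracy conditions hold with probability tending to one. In an environment of Brownian type, the errors are then as follows.

| Summation method | Order of $R(\Theta_l)$ | In terms of $n$ |
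|---|---|---|
| Cesàro means ($d=1$, periodic $W$) | $(\ln l/l)^2$ | $(\ln\ln n)^2/\ln n$ |
| Smooth weight with values in $[-1,1]$ | $l^{-2}$ | $1/\ln n$ |
| Balanced weight | $l^{-3+o(1)}$ | $(\ln n)^{-3/2+o(1)}$ |

The optimality in Theorem 3 is in terms of the degree $l$. We do not claim that the last column is minimax among all procedures based on $n$ observations. Our theorems apply unchanged to any estimator of the coefficients that permits a larger $l$.

## Appendix: Proof of Lemma 1

Write $\tilde p=p^\Theta$ and $\tilde\Pi_j=\Pi^\Theta_j$. Let $\omega_j$ stand for $Ce^{C|Y_j|}$, where $C$ may change from line to line. These variables have moments of all orders, and the $C^1$ norms of $\varsigma_{Y_j}$ and $1/\varsigma_{Y_j}$ are at most $\omega_j$. Hence the Bayes update at time $j$ has Lipschitz constant at most $\omega_j$, both for $\mathbf d$ and in total variation. By (F1), $\Pi_j$ and $\tilde\Pi_j$ have densities bounded by $\omega_j$.

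**Proof of (a).** We use the usual telescoping argument. Let $\Phi_j$ be the step (3.1) for the true environment. The density bound gives

$$\mathbf d(\tilde\Pi_j,\Phi_j\tilde\Pi_{j-1})\le\omega_j\,\mathbf d(\tilde\Pi_{j-1}\tilde p,\tilde\Pi_{j-1}p)\le\omega_j\omega_{j-1}\|\tilde p-p\|_*.$$

Since $p$ maps $L^\infty$ into $C^1$, we have $\|\Phi_{j+1}Q-\Phi_{j+1}Q'\|_{TV}\le\omega_{j+1}\mathbf d(Q,Q')$. By (F3), for $j<0$,

$$\mathbf d(\Phi_0\cdots\Phi_{j+1}Q,\;\Phi_0\cdots\Phi_{j+1}Q')\le q^{|j|}\omega_{j+1}\,\mathbf d(Q,Q').$$

The measures $\Phi_0\cdots\Phi_{j+1}\tilde\Pi_j$ equal $\tilde\Pi_0$ for $j=0$ and tend to $\Pi_0$ as $j\to-\infty$. Summing the distances between consecutive ones, we get

$$\mathbf d(\tilde\Pi_0,\Pi_0)\le\|\tilde p-p\|_*\sum_{j\le0}q^{|j|}\omega_{j-1}\omega_j\omega_{j+1}.$$

The series converges in $L^2(P)$, which proves (a).

**Proof of (b).** By (a), $R(\Theta)\le C\kappa^2$. Choose $f\in C^1(\overline D)$ with $w=Lf\ne0$. Then

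$$b:=E|\langle\Pi_0,w\rangle|\ge E\big|E[w(X_0)\mid Y_0]\big|>0.$$

Indeed, if the last expectation vanished, the image of the signed measure $w\rho\,dx$ under $h$ would have zero convolution with a Gaussian density. The image would then be zero, which is impossible because $h$ is one-to-one.

Consider the identity

$$\langle\tilde\Pi_0,(\tilde p-p)f\rangle=\langle\tilde\Pi_0\tilde p-\Pi_0p,f\rangle-\langle\tilde\Pi_0-\Pi_0,pf\rangle. \tag{A.1}$$

By the density bound, its left side differs from $\kappa\langle\tilde\Pi_0,w\rangle$ by at most $Cc\kappa$ in $L^1(P)$. For any Lipschitz function $w_1$,

$$E|\langle\tilde\Pi_0-\Pi_0,w\rangle|\le C\|w-w_1\|_1+C\,\mathrm{Lip}(w_1)\,\kappa.$$

We choose $w_1$ close to $w$ and then $c$ small. The left side of (A.1) then has expected absolute value at least $3b\kappa/4$.

For the right side, we undo the Bayes update:

$$\langle\tilde\Pi_0\tilde p,f\rangle=\frac{\langle\tilde\Pi_1,f/\varsigma_{Y_1}\rangle}{\langle\tilde\Pi_1,1/\varsigma_{Y_1}\rangle},$$

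and similarly for $\Pi$. The absolute value of the right side of (A.1) is thus at most

$$\omega_1|\langle\tilde\Pi_1-\Pi_1,f/\varsigma_{Y_1}\rangle|+\omega_1|\langle\tilde\Pi_1-\Pi_1,1/\varsigma_{Y_1}\rangle|+|\langle\tilde\Pi_0-\Pi_0,pf\rangle|. \tag{A.2}$$

By the Cauchy–Schwarz inequality and $R(\Theta)\le C\kappa^2$, we can fix $y_0$ so large that the event $\{|Y_1|>y_0\}$ contributes at most $b\kappa/4$ to the expectation of (A.2).

The functions $pf$, $f/\varsigma_y$ and $1/\varsigma_y$, for $|y|\le y_0$, form a compact subset of $C^1(\overline D)$. They can therefore be approximated in $C^1$, to any prescribed accuracy, by members of a finite set of polynomials. Using $R(\Theta)\le C\kappa^2$ again, we fix the accuracy so that this replacement changes the expectation by at most $b\kappa/4$. Let $\phi_1,\dots,\phi_k$ be the monomials that occur. By stationarity,

$$\frac{3b\kappa}4\le\frac{b\kappa}2+C\sum_{i=1}^kR(\Theta,\phi_i)^{1/2}.$$

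After decreasing $c$ if necessary, this is the assertion. ∎
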